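# The optimal approximation constant of block-diagonal precision matrix regularization in ultrahigh dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-diagonal regularization replaces a $p\times p$ precision matrix by one $m\times m$ block and a diagonal. We ask how closely an estimator can approach the best such approximation in spectral norm, when the structure is only approximately correct and the sample-size $n$ is much smaller than $p$. No sparsity is imposed on the discarded entries. If the best approximation has error at most $\varepsilon\to0$, the minimax error of a block-diagonal estimator is proven to be asymptotic to an explicit multiple of $\varepsilon$. This multiple takes the values $5/3,\ \sqrt2,\ 3-4/\sqrt5,\ 2/\sqrt3,\dots$, and reaches the $k$th value when $n\varepsilon^2$ passes $\{m\log(ep/m)\}^{1/k}p^{1-1/k}$. When the block is known, the optimal multiple among all estimators follows a second staircase, $\sec(\pi/6),\sec(\pi/10),\sec(\pi/14),\dots$. In particular, plugging in an accurate estimate of the retained block stops being optimal when $n\varepsilon^2$ passes $m^{1/3}p^{2/3}$.

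*Keywords:* Block-diagonal structure, misspecification, oracle inequality, Chebyshev polynomials.

## 1. Introduction

A precision matrix $\Theta$ cannot be estimated consistently in spectral norm from $n=o(p)$ observations unless some structure is imposed. In applications that structure is rarely exact. It is therefore important to know by how much estimation amplifies the approximation error.

The standard theory controls this error through sparsity. Bickel and Levina (2008) obtained rates for covariance matrices with $\ell_q$ sparse columns, and Cai et al. (2016) found the minimax rates for precision matrices. Yuan (2010) proved an oracle inequality in the matrix 1-norm, and Devijver and Gallopin (2018) proved one in Hellinger loss for block-diagonal models. These results do not identify an optimal leading constant.

Yang et al. (2023) proposed the block-diagonal (BD) regularization, which keeps the dependence inside a small sub-group $\mathcal M$ and only the diagonal elsewhere. They select $\mathcal M$ by covariance column-wise screening (CCS), which ranks the variables by off-diagonal absolute column sums. Their Theorem 3 bounds the spectral error by an unspecified multiple of the error inside the block plus $\ell_q$ norms of the discarded covariances. It requires $\ell_q$ sparsity and a gap between $\mathcal M$ and its complement. Misspecification beyond these conditions is examined by simulation.

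This paper asks the following question. If $\Theta$ is within $\varepsilon$ of a BD matrix in spectral norm, what is the smallest $c$ for which an error of $c\varepsilon$ can be guaranteed? The discarded part may now consist of very many weak dependencies, none of them individually detectable.

The answer has three parts. First, we give an oracle inequality that needs neither sparsity nor a gap. Second, we show that its leading constant is exactly optimal among BD estimators, and locate the sample-sizes at which it drops. Third, we find the optimal constant among all estimators when $\mathcal M$ is known. To our knowledge, none of these constants has been determined before.

The closest work is Kong and Valiant (2018), who estimate the unexplained variance of a regression from a sublinear sample. The scale $p^{1-1/k}$ for estimating polynomials of degree $k$ in a covariance matrix comes from their work. They also give lower bounds, which match up to constant factors in the error. Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). Optimal approximation constants were studied for density estimation by Bousquet et al. (2019).

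Two further ingredients give exact constants here. One is an inertia inequality, which controls the norm of a whole matrix by a polynomial evaluated on a small block. The other is a tilted Gaussian prior, under which the information in the sample can be computed.

Section 2 presents the estimators and theorems. Section 3 illustrates them, and Section 4 is a discussion. The proofs are in the Appendix.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order. The projection onto the coordinates in a set $U$ is $P_U$. The Chebyshev polynomials are defined by $T_j(\cos x)=\cos jx$, and $a\ll b$ means $a=o(b)$. The integer $k\ge1$ is fixed, and $2\le m\le p$. Constants $C$ may change from line to line and depend only on $k$ and the eigenvalue bound $\kappa$ below. Put
$$N_k(L)=L^{1/k}p^{1-1/k},\qquad L_m=m\log(ep/m).$$

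### 2.1. Best Block-diagonal Approximation

For a diagonal matrix $D$, let $\mathfrak B(\mathcal M,D)$ be the set of symmetric matrices that agree with $D$ outside $\mathcal M\times\mathcal M$. Its members are called BD matrices with block $\mathcal M$. Define
$$\beta_{\mathcal M}(\Theta)=\min_{B\in\mathfrak B(\mathcal M,\operatorname{diag}\Theta)}\|\Theta-B\|,\qquad \beta_m(\Theta)=\min_{\#\mathcal M=m}\beta_{\mathcal M}(\Theta).$$
The regularization $\mathcal B(\Theta)$ of Yang et al. (2023) is the member of $\mathfrak B(\mathcal M,\operatorname{diag}\Theta)$ whose block is $\Theta_{\mathcal{MM}}$. Hence $\beta_{\mathcal M}(\Theta)\le\|\Theta-\mathcal B(\Theta)\|$.

We use the following completion theorem (Parrott, 1978; Davis et al., 1982). For a symmetric matrix $A$ and an orthogonal projection $P$,
$$\min\{\|A-\Delta\|:\ \Delta=\Delta^\top=P\Delta P\}=\|A(I-P)\|.\tag{1}$$
It gives $\beta_{\mathcal M}(\Theta)=\|(\Theta-\operatorname{diag}\Theta)P_{\mathcal M^c}\|$, the spectral norm of the discarded columns. The CCS procedure minimizes the 1-norm of the corresponding estimated covariance columns.

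### 2.2. Polynomial Screening

The two sequences of constants are
$$a_k=\begin{cases}1+2\tan^2\dfrac{\pi}{2k+4},&k\text{ odd},\\[2mm] \sec\dfrac{\pi}{k+2},&k\text{ even},\end{cases}\qquad\quad b_k=\sec\frac{\pi}{2k+4}\quad(k\text{ odd}).$$
Let $\phi_k(x)=(1+x)\cos^2\{\pi/(2k+4)\}-1$ for odd $k$, and $\phi_k(x)=x\cos\{\pi/(k+2)\}$ for even $k$. In both cases $\phi_k(a_k)=1$ and $\phi_k(1)=\cos\{\pi/(k+2)\}$. Define
$$q_k(x)=\frac{1+T_{k+2}(\phi_k(x))}{2(1-x^2)},\qquad \tilde q_k(x)=\frac{T_{k+2}(x/b_k)}{1-x^2}\quad(k\text{ odd}).$$
The numerators vanish at $\pm1$, so these are polynomials of degree $k$. Moreover, $q_k\ge0$ on $[-1,1]$, and $\tilde q_k$ is odd with a negative leading coefficient.

Take $k+1$ disjoint folds of $\lfloor n/(k+1)\rfloor$ observations, with second moment matrices $S_0,\dots,S_k$. From now on, $D$ is the diagonal matrix with entries $1/(S_0)_{jj}$ truncated to $[\kappa^{-1},\kappa]$. With $\Sigma=\Theta^{-1}$, the error $F=\Theta-B$ of a candidate $B$ is measured through
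$$G(B)=B-B\Sigma B=B\Sigma F=F-F\Sigma F.\tag{2}$$
For a polynomial $q(x)=\sum_{l=0}^kc_lx^l$ and $t\ne0$, we estimate $q(G(B)/t)$ by $\hat q(B,t)$, the symmetric part of
$$c_0I+\sum_{l=1}^kc_lt^{-l}(B-BS_1B)\cdots(B-BS_lB).$$

**Algorithm 1 (Polynomial Screening Procedure)**

*Require:* $m$, the polynomial $q=q_k$, the rate $r=\{N_k(L_m)/n\}^{1/2}$, and the constant $\gamma=\gamma(k,\kappa)$ of Lemma 3.

*Ensure:*

1. Take as candidates all pairs $(\mathcal M,B)$ with $\#\mathcal M=m$, $B\in\mathfrak B(\mathcal M,D)$, and the eigenvalues of $B$ in $[(2\kappa)^{-1},2\kappa]$.
2. Score each candidate by the smallest $\tau\in[r,\infty]$ such that
$$P_U\,\hat q(B,t)P_U\succeq-\gamma r|t|^{-1}P_U$$
for all $|t|\ge\tau$ and all $U\supset\mathcal M$ with $\#U\le2m$.
3. Return a candidate $(\hat{\mathcal M},\hat\Theta)$ of smallest score.

The score is lower semicontinuous on a compact set, so a minimizer exists.

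When $\mathcal M$ and a bound $\varepsilon$ on $\beta_{\mathcal M}(\Theta)$ are known, we take $q=\tilde q_k$ instead. Let $B^0\in\mathfrak B(\mathcal M,D)$ have block $\{(S_0)_{\mathcal{MM}}\}^{-1}$, and set
$$\tilde\Theta\in\arg\min\big\{\|P_{\mathcal M}\,\hat q(B,\varepsilon)P_{\mathcal M}\|:\ B\in\mathfrak B(\mathcal M,D),\ \|B-B^0\|\le5\varepsilon\big\}.\tag{3}$$

### 2.3. Asymptotic Properties

**Assumption 1 (Gaussian Sample)** The $n$ observations are i.i.d. $N(0,\Theta^{-1})$. The eigenvalues of $\Theta$ lie in $[\kappa^{-1},\kappa]$ for a fixed $\kappa>1$.

**Assumption 2 (Ultrahigh Dimension)** As $p\to\infty$, we have $n\ll p$, $\varepsilon\to0$ and $\log p\ll n\varepsilon^2$.

An unknown mean can be removed by differencing pairs of observations, which only halves $n$. The condition $\varepsilon\to0$ is the regime in which BD regularization is consistent. The last condition makes the cost of estimating the diagonal negligible.

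**Theorem 1 (Oracle Inequality)** There is $c_0=c_0(k,\kappa)>0$ with the following property. If Assumption 1 holds, $n\le p$ and $\beta_m(\Theta)+r\le c_0$, then the output of Algorithm 1 satisfies
$$\|\hat\Theta-\Theta\|\le a_k\,\beta_m(\Theta)+C\Big\{\beta_m(\Theta)^2+\sqrt{N_k(L_m)/n}\Big\}$$
with probability at least $1-2\exp(-L_m)$.

Algorithm 1 does not use the value of $\beta_m(\Theta)$. For $k=1$ the constant is $5/3$ and the stochastic term is $\{m\log(ep/m)/n\}^{1/2}$.

To state optimality, let $\mathcal G_m(\varepsilon)$ and $\mathcal G_{\mathcal M}(\varepsilon)$ consist of the matrices in Assumption 1 with $\beta_m(\Theta)\le\varepsilon$ and $\beta_{\mathcal M}(\Theta)\le\varepsilon$, respectively. Call $c$ *attainable* over a class $\mathcal G$ if some sequence of estimators satisfies
$$\sup_{\Theta\in\mathcal G}\Pr(\|\hat\Theta-\Theta\|>c\varepsilon)\to0.$$
The *optimal constant* is the infimum of the attainable values.

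**Theorem 2 (Optimal Constant for an Unknown Block)** Let Assumptions 1–2 hold, and let
$$N_k(L_m)\ll n\varepsilon^2\ll N_{k+1}(L_m).$$
The optimal constant over $\mathcal G_m(\varepsilon)$ among BD estimators with a block of size $m$ is $a_k$. It is still $a_k$ if the estimator may use a block of size up to $m^{3/4}p^{1/4}$.

The competing estimators in Theorem 2 may choose the block, its entries and the diagonal in any way.

**Theorem 3 (Optimal Constant for a Known Block)** Let Assumptions 1–2 hold, let $k$ be odd and $\#\mathcal M=m$, and let
$$N_k(m)\ll n\varepsilon^2\ll N_{k+2}(m).$$
The optimal constant over $\mathcal G_{\mathcal M}(\varepsilon)$ among all estimators is $b_k$. It is achieved by the BD estimator (3).

In both theorems the upper bound uses only the left inequality on $n\varepsilon^2$. The lower bound uses only the right inequality and $m\le n$.

**Corollary 1 (Matching the Oracle)** Let Assumptions 1–2 hold, and let $m\le p^{1-\delta}$ for a fixed $\delta>0$. With no restriction on the estimator, every $c>1$ is attainable over $\mathcal G_m(\varepsilon)$ if and only if $n\varepsilon^2=p^{1-o(1)}$.

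## 3. Illustrations

### 3.1. The Two Staircases

Table 1 lists the constants for $m=p^{o(1)}$ and $n\varepsilon^2=p^\alpha$. As $\alpha\to1$, their excesses over one are asymptotic to $\pi^2(1-\alpha)^2/2$ and $\pi^2(1-\alpha)^2/8$. Having to select the block thus multiplies the excess by four in the limit.

*Table 1: Optimal constants.*

| Range of $\alpha$ | Unknown block, BD estimators | Known block, all estimators |
|---|---|---|
| $(0,1/2)$ | $5/3\approx1.667$ | $2/\sqrt3\approx1.155$ |
| $(1/2,2/3)$ | $\sqrt2\approx1.414$ | $2/\sqrt3\approx1.155$ |
| $(2/3,3/4)$ | $3-4/\sqrt5\approx1.211$ | $\sec(\pi/10)\approx1.051$ |
| $(3/4,4/5)$ | $2/\sqrt3\approx1.155$ | $\sec(\pi/10)\approx1.051$ |
| $(4/5,5/6)$ | $a_5\approx1.104$ | $\sec(\pi/14)\approx1.026$ |

### 3.2. Comparison with Column-wise Screening and Plug-in Estimation

The CCS ranking has no finite constant, even when it is given the true covariance matrix. Take unit variances and one pair with correlation $1/2$. Add two hubs, each having correlation $\varepsilon/\sqrt d$ with its own $d>\varepsilon^{-2}$ further variables. Then $\beta_2(\Theta)=O(\varepsilon)$. However, the hubs have the two largest column sums, and retaining them leaves an error of at least $2/3$.

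Now suppose that $\mathcal M$ is known. Consider the plug-in rule that uses an estimate $\Theta_{\mathcal{MM}}+o_P(\varepsilon)$ on the block and inverse sample variances elsewhere. By (6) below, it is within $o_P(\varepsilon)$ of $\mathcal B(\Theta)$. Lemma 1 with $\tilde q_1(x)\propto x$ gives
$$\|\Theta-\mathcal B(\Theta)\|\le(2/\sqrt3)\,\beta_{\mathcal M}(\Theta).$$
The factor is the familiar norm of $2\times2$ triangular truncation (Angelos et al., 1992). It is approached by
$$\Theta=I+\varepsilon\big\{\sqrt{2/3}\,(uh^\top+hu^\top)+hh^\top/\sqrt3\big\},$$
where $u$ is a coordinate vector in $\mathcal M$ and $h$ is the constant unit vector on $\mathcal M^c$.

The plug-in rule therefore has constant $2/\sqrt3$. By Theorem 3 it is optimal for $m\ll n\varepsilon^2\ll m^{1/3}p^{2/3}$, and strictly suboptimal for $n\varepsilon^2\gg m^{1/3}p^{2/3}$. In the latter range it pays to bias the block so as to offset the discarded dependence.

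## 4. Discussion

The sample reveals polynomials of the error matrix on small sets of coordinates, up to a degree determined by $n\varepsilon^2$. The theorems show that this information determines the optimal constant exactly.

Our estimators are statistical benchmarks. Algorithm 1 searches over subsets, and we do not claim that it is fast. We have not treated fixed $\varepsilon$, or the windows in which $n\varepsilon^2$ is comparable to a threshold. For an unknown block and estimators that are not BD, the optimal constant in the setting of Table 1 lies between the two columns, and its exact value remains open.

## Appendix

We use two standard Gaussian bounds (Vershynin, 2018, Theorems 2.8.1 and 4.4.5; Davidson and Szarek, 2001, Theorem II.13). Each statement holds with probability at least $1-2\exp(-t)$.

- **(G1)** For a second moment matrix $S$ of $n'$ observations and fixed unit vectors $u,v$, we have $|u^\top(S-\Sigma)v|\le C(\sqrt{t/n'}+t/n')$.
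- **(G2)** An $a\times b$ matrix of independent centred normal entries with variances at most one has norm at most $C(\sqrt a+\sqrt b+\sqrt t)$. If the entries are standard normal and $a\ge b$, its singular values lie within $\sqrt b+\sqrt{2t}$ of $\sqrt a$.

### A.1. Three Lemmas

**Lemma 1 (Inertia Inequality)** Let $F$ be symmetric and let $P$ be an orthogonal projection with $\|F(I-P)\|\le1$. Let $(q,\lambda)$ be $(q_k,a_k)$ or $(\tilde q_k,b_k)$. If $\delta\ge0$ and $Pq(\pm F)P\succeq-\delta P$ for both signs, then $\|F\|\le\lambda+C\delta$.

*Proof.* Put $f(x)=(1-x^2)q(x)$, so that $f\le1$ on $[-1,1]$. We claim that every eigenvalue $x$ of $F$ satisfies
$$f(x)\le1+\delta x^2.\tag{4}$$
We may replace $F$ by $\theta F$ and $\delta$ by $\delta+o(1)$, and then let $\theta\uparrow1$. So assume that $\|F(I-P)\|<1$ and that $K=I-F^2$ is invertible. Let $j$ be the number of eigenvalues of $F$ outside $[-1,1]$. This is the number of negative eigenvalues of $K$.

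The form $K$ is positive definite on $\ker P$. The $K$-orthogonal complement of $\ker P$ is $K^{-1}(\operatorname{ran}P)$. By Sylvester's law of inertia, $u^\top K^{-1}u$ is negative definite on a $j$-dimensional subspace of $\operatorname{ran}P$. Define
$$h(x)=\frac{1+\delta}{1-x^2}-q(x)-\delta=\frac{1+\delta x^2-f(x)}{1-x^2}.$$
For $u\in\operatorname{ran}P$ we have $u^\top h(F)u\le(1+\delta)u^\top K^{-1}u$. Hence $h(F)$ has at least $j$ negative eigenvalues. Since $h\ge0$ on $(-1,1)$, it must be negative at all $j$ outlying eigenvalues of $F$. This proves (4).

The ratio $\{f(x)-1\}/\{x^2(x-\lambda)\}$ is positive and continuous on $(\lambda,\infty)$. It has a positive limit at $\lambda$, because $f(\lambda)=1$ and $f'(\lambda)>0$. It stays away from zero at infinity, because $\deg f\ge3$. Thus (4) implies $x\le\lambda+C\delta$. The same argument applies to $-F$. ∎

In the next lemma coordinates are numbered from $0$, and $e_0$ is the first coordinate vector.

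**Lemma 2 (Extremal Matrices)**

(i) There are symmetric matrices $J,J_0$ of equal order such that $\|J(I-e_0e_0^\top)\|\le1$, $a_k$ is an eigenvalue of $J$, $\|J_0\|\le1$, and $(J^l)_{00}=(J_0^l)_{00}$ for $l\le k$.

(ii) For odd $k$ there is a symmetric $J$ such that $\|J(I-e_0e_0^\top)\|\le1$, $b_k$ is an eigenvalue of $J$, and $(J^l)_{00}=((-J)^l)_{00}$ for $l\le k+1$.

*Proof.* For $0\le j\le k+2$ let $y_j=\cos\{j\pi/(k+2)\}$. Let $\pi_j=1$, except that $\pi_0=\pi_{k+2}=1/2$. Discrete orthogonality of the Chebyshev polynomials gives
$$\sum_j(-1)^j\pi_j\,y_j^{\,l}=0,\qquad 0\le l\le k+1.\tag{5}$$

For (i), put mass $\pi_j(1+y_j)$ at $\phi_k^{-1}(y_j)$ for $0\le j\le k+1$. Let $\mu$ and $\mu_0$ collect the even and odd $j$, respectively. By (5) they have the same moments of orders $0,\dots,k$, and we normalize both to probability measures. The measure $\mu_0$ is supported on $[-1,1]$. The measure $\mu$ has one atom at $a_k$ and the others in $(-1,1)$.

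The polynomial $(1-x^2)q_k(x)$ equals one at the atoms of $\mu$. It has double zeros at the atoms of $\mu_0$, so $q_k$ vanishes there. Therefore
$$\int\frac{d\mu}{1-x^2}=\int q_k\,d\mu=\int q_k\,d\mu_0=0.$$

For (ii), let $\mu$ be the probability measure with masses proportional to $\pi_j$ at $b_ky_j$, for even $j$. It has one atom at $b_k$ and the others in $(-1,1)$. Since $k+2$ is odd, the reflection of $\mu$ corresponds to the odd $j$. So (5) shows that $\mu$ and its reflection share their moments up to order $k+1$. As $\tilde q_k$ is odd, again $\int(1-x^2)^{-1}d\mu=\int\tilde q_k\,d\mu=0$.

In both cases let $J$ represent multiplication by $x$ in $L^2(\mu)$, in an orthonormal basis starting with the constant function. Define $J_0$ from $\mu_0$ in the same way, padding with zeros if necessary.

It remains to bound $\|J(I-e_0e_0^\top)\|$. The matrix $K=I-J^2$ is invertible with exactly one negative eigenvalue. The vector $v=K^{-1}e_0$ satisfies $v^\top Kv=\int(1-x^2)^{-1}d\mu=0$. Suppose that $u\perp e_0$ and $u^\top Ku<0$. Then $K$ is positive definite on the $K$-orthogonal complement of $u$. That complement contains $v$, which is a contradiction. Hence $\|Ju\|\le\|u\|$ for all $u\perp e_0$. ∎

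**Lemma 3 (Local Estimation of Polynomials)** Let Assumption 1 hold, $m\le L\le n\le p$, $n>k$, and $r=\{N_k(L)/n\}^{1/2}$. Let $\mathcal F$ be a family of at most $\exp(2L)$ sets, each of size at most $2m$. Let $q$ be $q_k$ or $\tilde q_k$. There is $\gamma=\gamma(k,\kappa)$ such that, with probability at least $1-\exp(-L)$,
$$\big\|P_U\{\hat q(B,t)-q(G(B)/t)\}P_U\big\|\le\gamma r/|t|$$
for all $U\in\mathcal F$, all $|t|\ge r$, and all $B\in\mathfrak B(U,D)$ with $\|B\|\le2\kappa$.

*Proof.* Condition on $D$, and put
$$\delta_j=(L/n)^{1/2}(p/n)^{(j-1)/2}=\{N_j(L)/n\}^{j/2}.$$
Then $\delta_j$ is nondecreasing, $\delta_i\delta_j\le\delta_{i+j}$, and $\delta_j\le r^j$ for $j\le k$.

Fix a large constant $C_0$. For fixed unit vectors $u,v$, with probability at least $1-6\exp(-C_0L)$,
$$|u^\top(S_i-\Sigma)v|\le C\delta_1,\qquad\|S_iv\|\le C\sqrt{p/n}.$$
The first bound is (G1). For the second, (G2) shows that the data matrix $\mathbf X_i$ of the fold satisfies $\|\mathbf X_i\|\le C\sqrt p$ and $\|\mathbf X_iv\|\le C\sqrt n$.

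Consider a word $\hat\Phi=D^{d_0}S_{i_1}D^{d_1}\cdots S_{i_j}D^{d_j}$, with $1\le i_1<\dots<i_j\le k$ and exponents between $0$ and $2k$. Let $\Phi$ be the same word with each $S_i$ replaced by $\Sigma$. The difference $u^\top(\hat\Phi-\Phi)v$ telescopes into $j$ terms. Each has one factor $S_i-\Sigma$, only $D$ and $\Sigma$ to its left, and only $D$ and later folds to its right.

Apply the two bounds from right to left, conditioning on the later folds. This gives $|u^\top(\hat\Phi-\Phi)v|\le C\delta_j$. Take a union bound over the words, over $U\in\mathcal F$, and over $u,v$ in a $1/4$-net of the unit sphere of $\mathbb R^U$, which needs at most $9^{2m}$ points. For $C_0$ large we obtain, with probability at least $1-\exp(-L)$,
$$\|P_U(\hat\Phi-\Phi)P_U\|\le C\delta_j\quad\text{for all words and all }U\in\mathcal F.$$

Now write $B=D+\Delta$, where $\Delta=P_U\Delta P_U$ and $\|\Delta\|\le3\kappa$. Expand $P_U(B-BS_1B)\cdots(B-BS_lB)P_U$. Each of the boundedly many terms is a product of copies of $\Delta$ and compressed words $P_U\hat\Phi P_U$, with at most $l$ sample matrices in total. Every $\Phi$ has bounded norm. By the properties of $\delta_j$, the product therefore differs from $P_UG(B)^lP_U$ by at most $C\delta_l\le Cr^l$. Multiply by $c_lt^{-l}$ and sum over $l$. ∎

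### A.2. Upper Bounds

For $j\notin\mathcal M$, the off-diagonal part of column $j$ of $\Theta$ has norm at most $\beta_{\mathcal M}(\Theta)$. The Schur complement formula gives $0\le\Theta_{jj}-1/\Sigma_{jj}\le\kappa\beta_{\mathcal M}(\Theta)^2$. Together with (G1), for $\log p\le t\le n$,
$$\max_{j\notin\mathcal M}|D_{jj}-\Theta_{jj}|\le\kappa\beta_{\mathcal M}(\Theta)^2+C\sqrt{t/n}\tag{6}$$
with probability at least $1-\exp(-t)$.

**Proof of Theorem 1.** Let $\beta=\beta_m(\Theta)$ be attained at $\mathcal M^*$. For small $c_0$ we have $n>k$ and $\log p\le L_m\le n$. Apply Lemma 3 with $L=L_m$ to all unions of two $m$-sets; there are at most $\binom pm^2\le\exp(2L_m)$ of them. Work on that event and on (6) with $\mathcal M=\mathcal M^*$ and $t=L_m$.

By (6) and (2), there are $B^*\in\mathfrak B(\mathcal M^*,D)$ and a number $\bar\beta=\beta+C(\beta^2+r)\ge r$ such that
$$\|\Theta-B^*\|\le\bar\beta,\qquad\|G(B^*)\|\le\bar\beta.$$
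For small $c_0$, the pair $(\mathcal M^*,B^*)$ is a candidate. Since $q_k\ge0$ on $[-1,1]$, we have $q_k(G(B^*)/t)\succeq0$ whenever $|t|\ge\bar\beta$. By Lemma 3 its score is at most $\bar\beta$. Hence so is the score of the output.

Put $U=\hat{\mathcal M}\cup\mathcal M^*$, $F=\Theta-\hat\Theta$ and $G=G(\hat\Theta)$. The matrices $\hat\Theta$ and $B^*$ have the same columns outside $U$, so $\|FP_{U^c}\|\le\bar\beta$. Let $t=\max\{\bar\beta,\|GP_{U^c}\|\}$. The bound on the score and Lemma 3 give
$$P_U\,q_k(\pm G/t)P_U\succeq-2\gamma rt^{-1}P_U.$$
Lemma 1 now yields
$$\|G\|\le a_kt+Cr.\tag{7}$$

We use (7) twice. First, $G=\hat\Theta\Sigma F$ implies $t\le2\kappa^2\bar\beta$ and $\|F\|\le2\kappa^2\|G\|$. Therefore $\|F\|\le C\bar\beta$. Next, (2) gives $\|G-F\|\le C\bar\beta^2$, so that $t\le\bar\beta+C\bar\beta^2$. Substituting in (7),
$$\|F\|\le a_k\bar\beta+C(\bar\beta^2+r)\le a_k\beta+C(\beta^2+r).\qquad∎$$

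The upper bound in Theorem 2 follows, since there $r=o(\varepsilon)$ and $L_m\to\infty$.

**Proof of the upper bound in Theorem 3.** All estimates below are uniform over $\mathcal G_{\mathcal M}(\varepsilon)$. Write $P=P_{\mathcal M}$ and $t=\max\{\varepsilon,\|(\Theta-D)(I-P)\|\}$. By (6), $t=\{1+o_P(1)\}\varepsilon$.

The Schur complement formula gives $\|\Theta_{\mathcal{MM}}-(\Sigma_{\mathcal{MM}})^{-1}\|\le\kappa\varepsilon^2$. By (G2), the block of $B^0$ estimates $(\Sigma_{\mathcal{MM}})^{-1}$ with error $O_P(\sqrt{m/n})=o_P(\varepsilon)$. Hence, with probability tending to one,
$$\|\Theta-B^0\|\le2t+o_P(\varepsilon)\le3\varepsilon.$$
On this event $\|\Theta-B\|\le8\varepsilon$ for every $B$ allowed in (3).

Choose $L\ge m$ with $L\to\infty$ and $N_k(L)\ll n\varepsilon^2$, and apply Lemma 3 to $\mathcal F=\{\mathcal M\}$. Together with (2), it shows that the criterion in (3) equals
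$$\|P\tilde q_k((\Theta-B)/t)P\|+o_P(1),$$
uniformly over the allowed $B$.

Let $Q$ be an antiderivative of $-\tilde q_k$. It has even degree and a positive leading coefficient. Thus $B\mapsto\operatorname{tr}Q((\Theta-B)/t)$ has a minimizer $B^\circ$ on the affine space $\mathfrak B(\mathcal M,D)$. The first-order condition is
$$P\tilde q_k((\Theta-B^\circ)/t)P=0.$$
Lemma 1 gives $\|\Theta-B^\circ\|\le b_kt$. With probability tending to one this is at most $2\varepsilon$, so $B^\circ$ is allowed in (3). Consequently $\|P\tilde q_k((\Theta-\tilde\Theta)/t)P\|=o_P(1)$. A second application of Lemma 1 gives $\|\Theta-\tilde\Theta\|\le\{b_k+o_P(1)\}\varepsilon$. ∎

### A.3. Lower Bounds

We prove the lower bounds of Theorems 2 and 3 together.

- In **Case I** (Theorem 2), take $J,J_0$ from Lemma 2(i), and set $(\lambda,\ell,L)=(a_k,k,L_m)$.
- In **Case II** (Theorem 3), take $J$ from Lemma 2(ii), and set $(\lambda,\ell,L)=(b_k,k+1,m)$.

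In both cases $m\le n$, and the hypothesis on $n\varepsilon^2$ gives
$$(n\varepsilon^2)^{\ell+1}/p^{\ell}=o(L).\tag{8}$$
Suppose that an estimator $\hat\Theta$ of the permitted kind attains some $0<c<\lambda$. Fix $\theta\in(c/\lambda,1)$ and put $\varepsilon_1=\theta\varepsilon$. Let $\nu+1$ be the order of $J$.

**Step 1: a family of precision matrices.** Let $s=\lfloor m/2\rfloor$. We draw a *label* $(w,w')$, which is a pair of unit vectors in $\mathbb R^g$.

- In Case I, $g=s\lceil\sqrt{p/m}\rceil$. Split the $g$ coordinates into $s$ equal groups, and choose one coordinate uniformly from each, independently. Let $w=w'$ equal $s^{-1/2}$ there and zero elsewhere.
- In Case II, $g=s$, and $w,w'$ are independent and uniform on $\{\pm s^{-1/2}\}^s$. We number the variables so that $\{1,\dots,2g\}\subset\mathcal M$.

In both cases $g\le\sqrt{np}$, so $d=p-2g$ satisfies $d/p\to1$.

Put $u_1=(w,w')/\sqrt2$ and $u_2=(w,-w')/\sqrt2$. Give them the *types* $J_1=J$ and $J_2=-J$. Extend them to an orthonormal basis $u_1,\dots,u_{2g}$ of $\mathbb R^{2g}$, with types $J_i$, as follows.

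- In Case I, complete $u_1$ to a basis of $E_+=\{(x,x)\}$ with vectors of type $J_0$. Complete $u_2$ to a basis of $E_-=\{(x,-x)\}$ with vectors of type $-J_0$.
- In Case II, complete in any way with vectors of type $J$.

For $H=(H_1,\dots,H_{2g})$ with $H_i\in\mathbb R^{d\times\nu}$, define
$$V_i=\begin{pmatrix}u_i&0\\0&H_i\end{pmatrix},\qquad\Theta=I+\sum_{i=1}^{2g}V_i\{(I-\varepsilon_1J_i)^{-1}-I\}V_i^\top.$$
Let $\eta=(n/p)^{1/8}$. Let $\mathcal H$ be the event that $\|H^\top H-I\|\le\eta$ and that every row of $H$ has norm at most $\eta$. On $\mathcal H$, the matrix $V=(V_1,\dots,V_{2g})$ satisfies $\|V^\top V-I\|\le\eta$. Hence, in spectral norm,
$$\Theta=I+\varepsilon_1\sum_iV_iJ_iV_i^\top+O(\varepsilon^2).\tag{9}$$

We check that $\Theta$ then belongs to the class. The vectors of type $\pm J$ are supported in a set $\mathcal M$ of $m$ coordinates, which in Case II is the given one. By (1), $\|J-\chi e_0e_0^\top\|\le1$ for some real $\chi$. Replacing each $\pm J$ in (9) by $\pm(J-\chi e_0e_0^\top)$ changes only entries in $\mathcal M\times\mathcal M$. Therefore
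$$\|(\Theta-I)P_{\mathcal M^c}\|\le\varepsilon_1\{1+o(1)\}.$$

Also $\Theta_{jj}=1+o(\varepsilon)$ uniformly over $j\notin\mathcal M$. For $j>2g$ this follows from the bound on the rows of $H$. For $j\le2g$, which occurs only in Case I, the contributions of $J_0$ and $-J_0$ to (9) cancel, because the projections onto $E_+$ and $E_-$ have the same diagonal. Thus $\beta_{\mathcal M}(\Theta)\le\varepsilon$ for large $p$. The eigenvalue condition holds since $\|\Theta-I\|=O(\varepsilon)$.

**Step 2: a tilted prior.** Write the $n\times p$ data matrix as $\mathbf X=(Y,W)$, where $Y$ has $2g$ columns. Let $\Lambda$ be the measure on the label, $H$ and $\mathbf X$ with density
$$\exp\{-\tfrac d2\|H\|_F^2-\tfrac12\operatorname{tr}(\mathbf X\Theta\mathbf X^\top)\}$$
with respect to the law of the label times Lebesgue measure. Let
$$\mathcal W=\{\|WW^\top/d-I\|\le4\sqrt{n/p}\}.$$
Let $\mathbb P$ and $\mathbb Q$ be the normalized restrictions of $\Lambda$ to $\mathcal H$ and to $\mathcal W$, respectively. The first restriction is finite because $\Theta\succeq I/2$ on $\mathcal H$. The second is finite by (10) below. We show that $\mathbb P$ and $\mathbb Q$ are close in total variation.

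Under $\mathbb P$, the matrix $\Theta$ lies in the class. Given the label and $H$, the rows of $\mathbf X$ are i.i.d. $N(0,\Theta^{-1})$. So $WW^\top=ZZ^\top+Z(\Gamma-I)Z^\top$, where $Z$ is an $n\times d$ standard normal matrix and $\Gamma$ is the lower block of $\Theta^{-1}$. The matrix $\Gamma-I$ has rank $O(g)$ and norm $O(\varepsilon)$. By (G2), $\|ZZ^\top/d-I\|\le3\sqrt{n/p}$ with probability tending to one. The second term has norm $O_P(\varepsilon(n+g))=o_P(\sqrt{np})$. Hence $\mathbb P(\mathcal W)\to1$.

To describe $\mathbb Q$, fix the label and $W\in\mathcal W$. Let $\alpha_1,\dots,\alpha_n$ be orthonormal eigenvectors of $WW^\top/d$, with eigenvalues $1/(1+\sigma_b)$. Then $|\sigma_b|\le C\sqrt{n/p}$. Let $\Pi$ be the projection onto $\ker W$, and put
$$\xi_{ib}=V_i^\top\mathbf X^\top\alpha_b=(\alpha_b^\top Yu_i,\ \alpha_b^\top WH_i)^\top\in\mathbb R^{\nu+1}.$$
The map $(Y,H)\mapsto((\xi_{ib}),\Pi H)$ is a linear bijection whose Jacobian depends only on $W$. We have
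$$\|Y\|_F^2=\sum_{i,b}(e_0^\top\xi_{ib})^2,\qquad d\|(I-\Pi)H\|_F^2=\sum_{i,b}(1+\sigma_b)\|(I-e_0e_0^\top)\xi_{ib}\|^2.$$
It follows that
$$d\|H\|_F^2+\operatorname{tr}(\mathbf X\Theta\mathbf X^\top)=\|W\|_F^2+d\|\Pi H\|_F^2+\sum_{i,b}\xi_{ib}^\top\Omega(J_i,\sigma_b)\xi_{ib},\tag{10}$$
where
$$\Omega(J_i,\sigma)=(I-\varepsilon_1J_i)^{-1}+\sigma(I-e_0e_0^\top).$$
The matrices $\Omega(J_i,\sigma_b)$ converge uniformly to $I$.

Thus, under $\mathbb Q$ and given the label and $W$, the $\xi_{ib}$ are independent $N(0,\Omega(J_i,\sigma_b)^{-1})$. The matrix $\Pi H$ is independent of them and has i.i.d. $N(0,\Pi/d)$ columns. The integral over $(Y,H)$ does not depend on the label. So the label keeps its original law and is independent of $W$.

Let $H'$ be an independent matrix of i.i.d. $N(0,1/d)$ entries, and put $H^\circ=\Pi H+(I-\Pi)H'$. Under $\mathbb Q$, the matrix $H^\circ$ has i.i.d. $N(0,1/d)$ entries and is independent of the label and $\mathbf X$. In the basis of right singular vectors of $W$, the matrix $(I-\Pi)H$ splits into $\nu$ matrices of size $n\times2g$. Each has conditionally independent centred normal entries of variance $O(1/d)$. By (G2),
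$$\|H-H^\circ\|=O_P\big(\sqrt{(n+g)/d}\big)=O_P(\eta^2).\tag{11}$$
By (G2) and $\log p\le n$, both $\|H^{\circ\top}H^\circ-I\|$ and the largest row norm of $H^\circ$ are also $O_P(\eta^2)$. Hence $\mathbb Q(\mathcal H)\to1$.

Finally, $\mathbb P(\cdot\mid\mathcal W)=\mathbb Q(\cdot\mid\mathcal H)$. The total variation distance between $\mathbb P$ and $\mathbb Q$ therefore tends to zero. In particular,
$$\mathbb Q\big(\mathcal H\cap\{\|\hat\Theta-\Theta\|\le c\varepsilon\}\big)\to1.\tag{12}$$

**Step 3: the information about the label.** Under $\mathbb Q$, given the label and $W$, the variables $\alpha_b^\top Yu_i$ are independent centred normals. Denote their precisions by $\omega(J_i,\sigma_b)=1+o(1)$. The Schur complement formula and a geometric series give
$$\frac1{\omega(J_i,\sigma)+\sigma}=\Big[\{(I-\varepsilon_1J_i)^{-1}+\sigma I\}^{-1}\Big]_{00}=\frac1{1+\sigma}-\sum_{l\ge1}\frac{\varepsilon_1^l\sigma^{l-1}}{(1+\sigma)^{l+1}}(J_i^l)_{00}.\tag{13}$$

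Define a reference law $\mathbb Q_0$ for $\mathbf X$ as follows. Keep the law of $W$. In the law of $Y$ given $W$, replace the types $(J_1,J_2)$ by $(J_0,-J_0)$ in Case I and by $(J,J)$ in Case II. The type is then constant on each of $E_\pm$ in Case I, and on all of $\mathbb R^{2g}$ in Case II. So $\mathbb Q_0$ does not depend on the label.

By Lemma 2, this replacement preserves the terms with $l\le\ell$ in (13). It therefore changes at most $2n$ precisions, each by at most $C\varepsilon^{\ell+1}(n/p)^{\ell/2}$. For every label, the Kullback–Leibler divergence of the conditional law of $\mathbf X$ from $\mathbb Q_0$ is at most
$$K:=Cn\varepsilon^{2\ell+2}(n/p)^\ell=o(L),$$
by (8). Let $\mathrm E_0$ denote expectation when $\mathbf X\sim\mathbb Q_0$ is independent of the label. For any bounded function $\Psi$ of the label and $\mathbf X$, the variational formula for the divergence gives
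$$\mathrm E_{\mathbb Q}\Psi\le K+\log\mathrm E_0\exp(\Psi).\tag{14}$$

**Step 4: an accurate estimator must correlate with the label.** Put $C_1=\|J\|+\lambda+1$. Let $A=(\hat\Theta-I)/\varepsilon_1$ if this matrix has norm at most $C_1$, and $A=0$ otherwise. For large $p$ the first alternative holds on the event in (12).

Let $\zeta$ be a unit eigenvector of $J$ with eigenvalue $\lambda$, and put $z_i=V_i\zeta$ for $i=1,2$. On $\mathcal H$ we have $\|z_i\|=1+o(1)$, and (9) gives
$$z_1^\top(\Theta-I)z_1=\varepsilon_1\{\lambda+o(1)\},\qquad z_2^\top(\Theta-I)z_2=-\varepsilon_1\{\lambda+o(1)\}.$$
By (12), with $\mathbb Q$-probability tending to one,
$$z_1^\top Az_1-z_2^\top Az_2\ge2(\lambda-c/\theta)-o(1).$$

By (11), $z_i=(\zeta_0u_i,h_i)+o_P(1)$. Here $h_1,h_2$ are i.i.d. $N(0,(1-\zeta_0^2)I/d)$ and are independent of $A$ and the label. In $z_i^\top Az_i$, the terms linear in $h_i$ are $O_P(d^{-1/2})$. The quadratic terms in $h_1$ and $h_2$ have the same conditional mean, and conditional variance $O(1/d)$. Therefore
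$$z_1^\top Az_1-z_2^\top Az_2=2\zeta_0^2\,w^\top A_{12}w'+o_P(1),$$
where $A_{12}$ is the submatrix of $A$ with rows $1,\dots,g$ and columns $g+1,\dots,2g$. Since $\lambda>c/\theta$ and $|w^\top A_{12}w'|\le C_1$, we conclude that
$$\liminf\mathrm E_{\mathbb Q}(w^\top A_{12}w')>0.\tag{15}$$

**Step 5: contradiction.** In Case II, averaging over the signs in $w'$ gives
$$\mathrm E_0\exp(t\,w^\top A_{12}w')\le\exp\{C_1^2t^2/(2s)\}.$$
Apply (14) and optimize over $t>0$. Then $\mathrm E_{\mathbb Q}(w^\top A_{12}w')\le C_1\sqrt{2K/s}$, which tends to zero because $K=o(m)$. This contradicts (15).

In Case I, $\hat\Theta$ is BD with a block $\hat{\mathcal M}$ of size at most $\psi=m^{3/4}p^{1/4}$. All entries of $A_{12}$ are off-diagonal entries of $A$, so its rows outside $\hat{\mathcal M}$ vanish. Hence
$$|w^\top A_{12}w'|\le C_1\sqrt{R/s},$$
where $R$ counts the nonzero coordinates of $w$ in $\hat{\mathcal M}$. Independence across the $s$ groups gives, for $t>0$,
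$$\mathrm E_0\exp(tR)\le\exp\{e^t\psi s/g\}.$$
Take $t=\log(g/\psi)$, which is at least $\frac14\log(p/m)-\log3$. Since $K=o(L_m)$ and $p/m\to\infty$, (14) gives
$$\mathrm E_{\mathbb Q}(R/s)\le\frac{K+s}{st}\to0.$$
This again contradicts (15), and completes the proofs of Theorems 2 and 3. ∎

**Proof of Corollary 1.** If $n\varepsilon^2=p^{1-o(1)}$, then $N_k(L_m)\ll n\varepsilon^2$ for every fixed $k$. Theorem 1 applies, and $a_k\to1$. Otherwise $n\varepsilon^2\ll N_{k+2}(2)$ along a subsequence, for some odd $k$. The class $\mathcal G_m(\varepsilon)$ contains $\mathcal G_{\{1,2\}}(\varepsilon)$. So Case II shows that no constant below $b_k>1$ is attainable. ∎
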